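\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{A short proof of the aging theorem for $k$-out-of-$n$ systems\\
with independent lifetimes and one cold standby unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $k$-out-of-$n$ system with one cold standby unit, all lifetimes
being independent. Dembi\'nska, Nikolov and Stoimenova showed that if the active
components have increasing (decreasing) failure rates, then the residual lifetime
of the system, given that no component has failed by time $t$, is stochastically
decreasing (increasing) in $t$. We prove this in one paragraph by shifting the
component lifetimes one at a time. The proof uses only Fubini's theorem. It needs
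no auxiliary system, no coupling and no preservation theorem for stochastic
orders. We also give direct derivations of their reliability formulas for
integer-valued lifetimes and, for $k\ge2$, of their error bounds for the
expected lifetime.
\end{abstract}

\noindent\textbf{Keywords:} cold standby, failure rate, $k$-out-of-$n$ system,
residual lifetime, stochastic order

\begin{center}ACRONYMS\end{center}
\begin{tabular}{ll}
RV & random variable\\
IID & independent and identically distributed\\
IFR, DFR & increasing, decreasing failure rate
\end{tabular}

\begin{center}NOTATION\end{center}
\begin{tabular}{ll}
$X_1,\ldots,X_n$ & lifetimes of the active components\\
$X_{1:n}\le\cdots\le X_{n:n}$ & their order statistics; $X_{n+1:n}=\infty$\\
$F_i(x)$, $\bar F_i(x)$, $p_i(x)$ & $P(X_i\le x)$, $P(X_i>x)$, $P(X_i=x)$\\
$Z$, $\bar G(x)$ & standby lifetime, $P(Z>x)$\\
$T$ & lifetime of the whole system\\
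$m$ & $n-k+1$, where $1\le k\le n$\\
${[v]}$ & the set $\{1,\ldots,v\}$, empty for $v=0$
\end{tabular}

\section{Introduction}

A $k$-out-of-$n$ system needs $k$ working components out of $n$, so it stops at
the $m$th failure, $m=n-k+1$. A cold standby unit is a spare which does not age
in storage and is switched on at that moment. The system then runs until the
spare or one more active component fails. Its lifetime is therefore
\begin{equation}\label{T}
T=\min(X_{m:n}+Z,\;X_{m+1:n}).
\end{equation}

The residual lifetime at the system level is $T-t$ given $X_{1:n}>t$. For systems
without a spare, this and related quantities were studied in \cite{AB,LZ} for IID
components and in \cite{ZLB} for independent heterogeneous ones. Eryilmaz
\cite{E} computed its mean in model (\ref{T}) for independent continuous
lifetimes and identical active components. Further work on cold standby includes
\cite{MSR,W}, as well as \cite{RG1} on dependent lifetimes and \cite{RG2} on two
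spares. Eryilmaz asked whether the mean decreases in $t$ when the components are
IFR. Dembi\'nska, Nikolov and Stoimenova \cite[Theorem 4.4]{DNS} answered this
question. For independent lifetimes, they proved that IFR (DFR) active components
make this residual lifetime stochastically decreasing (increasing). They assumed
that the $X_i$ are continuous with a common interval as support, or discrete with
common support $\{0,1,\ldots,N\}$, $N\le\infty$.

Their proof, the only one known to us in this generality, has three stages. First
they find the conditional joint distribution of $(X_1-t,\ldots,X_n-t,Z)$ (their
Lemma A.1 and Corollary A.1). Next they identify the used system with an
auxiliary system built from used components (their Theorem 3.1). Finally they
compare two auxiliary systems (their Theorem 4.1) by quoting the theorem that
increasing functions of independent RVs preserve the usual stochastic order
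(their Lemma 4.1; see \cite[Section 1.A]{SS}).

Our main contribution is a proof which needs none of these stages. We translate
the lifetimes instead of conditioning them. In the IFR case, shortening $X_i$ by
$\delta$ multiplies the probability of $\{X_{1:n}>t,\,T>t+s\}$ by at most
$\bar F_i(t+\delta)/\bar F_i(t)$. The product of these $n$ factors is exactly the
factor by which the probability of the conditioning event changes, and the
theorem follows.

The ingredients are classical. The IFR property is used in its form of total
positivity of $\bar F(x-y)$; see \cite{BP}. Changing independent variables one at
a time is familiar from Lindeberg \cite{L}, and is also one way to prove the
preservation theorem just mentioned. The saving comes from applying this device
to translates, so that we never leave the original RVs and the original
probability measure.

Section~\ref{dist} recovers the reliability formulas and error bounds of
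\cite[Theorems 2.1 and 2.3]{DNS}. Section~\ref{mono}, which does not depend on
Section~\ref{dist}, contains the main theorem with its whole proof, and an
extension to several spares. Examples and conclusions follow in
Sections~\ref{ex} and~\ref{concl}. Two supplementary propositions are proved in
the Appendix.

All lifetimes are non-negative RVs, ``increasing'' and ``decreasing'' are meant
in the weak sense, empty products equal $1$, and means may be infinite. Formula
(\ref{T}) makes sense for all real values of the $X_i$ and has two evident
properties, which also underlie the argument in \cite{DNS}:
\begin{itemize}
\item[(P1)] $T$ is a continuous function of the lifetimes, increasing in each of them;
\item[(P2)] subtracting $\delta$ from all of $X_1,\ldots,X_n$ subtracts $\delta$ from $T$.
\end{itemize}

\section{Distribution of $T$}\label{dist}

Fix $t\ge0$. For $D\subseteq[n]$, let $C_D$ be the event that $D$ is the set of
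components failed by time $t$:
\[
C_D=\{X_i\le t \text{ for } i\in D,\ X_i>t \text{ for } i\notin D\}.
\]
These events partition the sample space. On $C_D$, formula (\ref{T}) gives $T>t$
if $|D|<m$ and $T\le t$ if $|D|>m$. If $|D|=m$, then $X_{m:n}=\max_{i\in D}X_i$
and $X_{m+1:n}>t$. Hence, for any joint distribution,
\begin{equation}\label{gen}
P(T>t)=\sum_{|D|<m}P(C_D)+\sum_{|D|=m}P\Big(C_D,\ \max_{i\in D}X_i+Z>t\Big).
\end{equation}
For integer-valued lifetimes, split the last event according to the value $u$ of
the maximum and the set $B\subsetneq D$ of components failed before $u$. The
pieces are
\[
A^u_{B,D}=\{X_i<u \text{ for } i\in B,\ X_i=u \text{ for } i\in D\setminus B,\
X_i>t \text{ for } i\notin D,\ Z>t-u\}.
\]
Under independence the probabilities of $C_D$ and $A^u_{B,D}$ factor. Under
symmetry in $X_1,\ldots,X_n$ they depend on $B$ and $D$ only through their sizes.
We have proved the following result.

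\begin{theorem}\label{rel}
If $X_1,\ldots,X_n,Z$ take non-negative integer values, then, for $t=0,1,\ldots$,
\[
P(T>t)=\sum_{|D|<m}P(C_D)+\sum_{|D|=m}\ \sum_{B\subsetneq D}\ \sum_{u=0}^tP(A^u_{B,D}).
\]
If, in addition, $X_1,\ldots,X_n,Z$ are independent, then
\begin{align*}
P(C_D)&=\prod_{i\in D}F_i(t)\prod_{i\notin D}\bar F_i(t),\\
P(A^u_{B,D})&=\bar G(t-u)\prod_{i\in B}F_i(u-1)\prod_{i\in D\setminus B}p_i(u)
\prod_{i\notin D}\bar F_i(t).
\end{align*}
If the integer-valued vector $(X_1,\ldots,X_n,Z)$ is exchangeable, or
$X_1,\ldots,X_n$ are IID and jointly independent of $Z$, then
\[
P(T>t)=\sum_{v=0}^{m-1}\left\{\binom nv P(C_{[v]})
+\binom nm\binom mv\sum_{u=0}^tP(A^u_{[v],[m]})\right\}.
\]
In the IID case, dropping the index $i$, we have
$P(C_{[v]})=F(t)^v\bar F(t)^{n-v}$ and
$P(A^u_{[v],[m]})=\bar G(t-u)F(u-1)^vp(u)^{m-v}\bar F(t)^{k-1}$.
\end{theorem}

This is \cite[Theorem 2.1]{DNS} in all four of its cases. The events are the same
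as there, indexed by sets instead of permutations: one lists $B$, $D\setminus B$
and $[n]\setminus D$, each in increasing order. Splitting first on $D$ makes
separate lemmas on order statistics unnecessary.

It also shows that ties need not be enumerated. For $|D|=m$, the part of $C_D$ on
which $T\le t$ is $\{X_i\le t-Z \text{ for } i\in D,\ X_i>t \text{ for } i\notin D\}$.
So for independent lifetimes, discrete or not,
\begin{equation}\label{noties}
P(T>t)=P(X_{m+1:n}>t)-\sum_{|D|=m}E\Big(\prod_{i\in D}F_i(t-Z)\Big)
\prod_{i\notin D}\bar F_i(t).
\end{equation}

Counting the surviving components also bounds the error made in truncating the
series for $ET$.

\begin{proposition}\label{trunc}
Let $2\le k\le n$ and let all lifetimes take non-negative integer values. For an
integer $t_0\ge0$ put $R=\sum_{t>t_0}\max_i\bar F_i(t)$. Then
\[
0\le ET-\sum_{t=0}^{t_0}P(T>t)\le\frac{n}{k-1}\,R .
\]
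If $X_1,\ldots,X_n$ are independent, this difference is also at most
$\binom n{k-1}R^{k-1}$.
\end{proposition}

Both constants are smaller than the constant $\sum_{v=0}^m\binom nv$ used in
\cite[Theorem 2.3]{DNS}, so that theorem follows.

\section{Monotonicity properties}\label{mono}

Let $\mathcal T$ be any set of times $t$ with $P(X_{1:n}>t)>0$.

\begin{definition}
We call $X_i$ IFR (DFR) on $\mathcal T$ if, for every $x\ge0$, the ratio
$\bar F_i(t+x)/\bar F_i(t)$ is decreasing (increasing) in $t\in\mathcal T$.
\end{definition}

Theorem 4.4 of \cite{DNS} is the case of the next theorem in which the $X_i$ are
continuous or discrete with a common support, as in the Introduction, and
$\mathcal T$ consists of all points $t$ of that support with $P(X_{1:n}>t)>0$.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n,Z$ be independent non-negative RVs, and let every $X_i$ be
IFR (every $X_i$ be DFR) on $\mathcal T$. Then, for each real $s$,
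\[
P(T-t>s\mid X_{1:n}>t)
\]
is decreasing (increasing) in $t\in\mathcal T$, and so is $E(T-t\mid X_{1:n}>t)$.
\end{theorem}

\begin{proof}
Take $t<t+\delta$ in $\mathcal T$ and put $\rho_i=\bar F_i(t+\delta)/\bar F_i(t)$.
The IFR property with $x=c-t$ says that
\begin{equation}\label{ifr}
\bar F_i(c+\delta)\le\rho_i\bar F_i(c),\qquad t\le c\le\infty,
\end{equation}
both sides being $0$ for $c=\infty$. Let $W_0=\{X_{1:n}>t,\ T>t+s\}$, and let
$W_i$ be the same event with $X_1,\ldots,X_i$ replaced by
$X_1-\delta,\ldots,X_i-\delta$. Fix the values of all lifetimes other than $X_i$,
including $Z$. By (P1), the values of $X_i$ for which $W_{i-1}$ occurs form an
open, upward closed subset of $(t,\infty)$. Thus $W_{i-1}$ reads $X_i>c$ for some
$c\in[t,\infty]$, and $W_i$ then reads $X_i>c+\delta$. By independence,
integrating (\ref{ifr}) over the fixed values gives $P(W_i)\le\rho_iP(W_{i-1})$.
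By (P2), $W_n=\{X_{1:n}>t+\delta,\ T>t+\delta+s\}$. Therefore
\begin{align*}
P(T-(t+\delta)>s\mid X_{1:n}>t+\delta)
&=\frac{P(W_n)}{\prod_{i}\rho_i\bar F_i(t)}\\
&\le\frac{P(W_0)}{\prod_{i}\bar F_i(t)}=P(T-t>s\mid X_{1:n}>t).
\end{align*}
In the DFR case (\ref{ifr}) and the inequalities derived from it are reversed.
Integration over $s\ge0$ gives the claim about the mean.
\end{proof}

The proof uses nothing about $T$ except (P1) and (P2). Suppose, for instance,
that there are $r$ cold spares with lifetimes $Z_1,\ldots,Z_r$, switched on in
this order whenever fewer than $k$ units would otherwise work. Start from the
list $(X_{m:n},\ldots,X_{n:n})$ of the last $k$ failure times. For
$j=1,\ldots,r$, add $Z_j$ to the first entry and sort the list in increasing
order, as in the Kiefer--Wolfowitz recursion for queues \cite{KW}. The system
lifetime $T_r$ is the first entry of the final list. For $r=1$ this is (\ref{T}).

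\begin{proposition}\label{many}
Let $X_1,\ldots,X_n$ and the vector $(Z_1,\ldots,Z_r)$ be independent, and let
every $X_i$ be IFR (every $X_i$ be DFR) on $\mathcal T$. Then the conclusions of
Theorem~\ref{main} hold for $T_r$.
\end{proposition}

Systems with several spares are proposed for study in \cite[Section 6]{DNS}. The
method of that paper could also be adapted to them, and to general supports. We
record these extensions because here the proof needs no change.

\section{Illustrative examples}\label{ex}

The proof of Theorem~\ref{main} never needs the value of the threshold $c$, but
it may help to see it once. Let $k=n=2$ and $s\ge0$. Fix $X_2=x$ and $Z=z$, and
put $a=\max(t,t+s-z)$. Then $W_0$ occurs exactly when both active lifetimes
exceed $a$ and at least one exceeds $t+s$. This is the condition $X_1>c$ with
\[
c=\begin{cases}
\infty, & x\le a,\\
t+s, & a<x\le t+s,\\
a, & x>t+s.
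\end{cases}
\]

Next let the lifetimes be independent, with $X_i$ uniform on $[0,b_i]$ and $Z$
arbitrary. The ratio $\bar F_i(t+x)/\bar F_i(t)=\max(0,1-x/(b_i-t))$ decreases in
$t\in[0,b_i)$. Hence $E(T-t\mid X_{1:n}>t)$ decreases on $[0,\min_ib_i)$, even
when the supports differ.

Finally we apply (\ref{noties}) to a $2$-out-of-$3$ system in which
$X_1,X_2,X_3,Z$ are IID geometric, with $\bar F(t)=q^{t+1}$ for $t=0,1,\ldots$
and $q=3/4$. Here $P(T>t)=1-F(t)^3-3\bar F(t)E\big(F(t-Z)^2\big)$. Summing over
$t$ gives
\[
ET=\sum_{j\ge1}\big(1-(1-q^j)^3\big)-3E(q^Z)\sum_{j\ge1}q^j(1-q^j)^2
=\frac{1521}{259}-3\cdot\frac47\cdot\frac{300}{259}=\frac{7047}{1813}.
\]
This agrees with the numerical value $3.8869$ in \cite[Table 1]{DNS}.

\section{Conclusions}\label{concl}

For independent lifetimes and IFR (DFR) active components, monotonicity of the
residual lifetime at the system level follows from $n$ applications of the
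inequality that defines IFR (DFR). The argument does not distinguish discrete
from continuous time, or one spare from several. It does use that the
conditioning event restricts each component separately. It therefore does not
apply to conditioning on $T>t$ or on $X_{m:n}>t$, for which the numerical
examples in \cite[Section 5]{DNS} exhibit non-monotone mean residual lifetimes.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{trunc}]
The difference equals $\sum_{t>t_0}P(T>t)$. Put $a_t=\max_i\bar F_i(t)$. If
$T>t$, then at least $k-1$ of the $X_i$ exceed $t$. Markov's inequality for the
number of such $X_i$ gives $P(T>t)\le na_t/(k-1)$. Under independence, a union
bound over sets of $k-1$ components gives $P(T>t)\le\binom n{k-1}a_t^{k-1}$. Now
sum over $t>t_0$, using $\sum_{t>t_0}a_t^{k-1}\le R^{k-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{many}]
The lifetime $T_r$ is obtained by composing three kinds of operation on lists:
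sorting, selecting entries in given positions, and adding $Z_j$ to the first
entry. Each is continuous and increasing in every argument, and each commutes
with subtracting $\delta$ from all entries of the list. Hence $T_r$ satisfies
(P1) and (P2), and the proof of Theorem~\ref{main} applies with
$(Z_1,\ldots,Z_r)$ in place of $Z$.
\end{proof}

\end{document}
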